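# A Lorenz-curve law for large lowest unique bid auctions with an uncertain number of players

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a lowest unique bid auction, the item goes to the smallest bid placed by exactly one player. The known explicit equilibrium for large populations assumes that the number of players $N$ is Poisson distributed. We remove this assumption, for the game with one bid per player and negligible bid cost. For every distribution of $N$ with finite mean, symmetric equilibria exist. As $N\to\infty$ in probability, all of them approach in total variation the law whose quantile function is the unnormalized Lorenz curve of $N/\ln N$. The bulk of the Poisson solution survives fluctuations much smaller than $N/\ln N$, and we compute its deformation at that scale. We also show that every geometric bid distribution is an exact equilibrium for a suitable power-law distribution of $N$. Finally, if the initial strategy does not decay too fast, the Kolmogorov distance of replicator dynamics from equilibrium tends to $e^{-t/\langle N\rangle}$, for large populations at fixed $t/\langle N\rangle$.

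---

Games with many players are often solved by letting the number of participants fluctuate. With Poisson fluctuations, the numbers of players choosing different actions become independent [1], as occupation numbers do in a grand canonical ensemble. Real populations, however, may be fixed in advance or may fluctuate far more than a Poisson variable. Unless one knows how the equilibrium depends on the ensemble, a disagreement with data cannot safely be blamed on the players.

Lowest unique bid auctions pose this problem sharply. Each player chooses a positive integer, and the smallest integer chosen exactly once wins. Östling et al. [2] characterized the Poisson equilibrium and tested it on a Swedish lottery, in which participation varied much more than the Poisson law allows. Pigolotti et al. [3] made the solution explicit, located its cutoff near $N/\ln N$, and compared it with online auctions of announced size. Small auctions agreed with it, whereas large ones showed an exponential bid histogram. They attributed this to slow adaptation, which they observed numerically in replicator dynamics. Later work studied player turnover [4] and imitation of past winners [5]. For fixed $N$, the equilibrium has been computed numerically for small populations [2,6]. We know of no solution for a general distribution of $N$.

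In this Letter, we determine the symmetric equilibria of large auctions for every distribution of $N$ with finite mean, with an error bound that is uniform over distributions. As in the main analysis of [3], each player bids once and the item value is taken to be infinite, so that players maximize their chance of winning. We use the solution to answer three questions: when is the Poisson approximation valid, can an exponential histogram be an equilibrium, and how fast does a population adapt? The last answer needs a lower bound on the tail of the initial strategy. Proofs not given in the text are in the Supplementary material.

An *ensemble* is a distribution $\pi_\nu=P(N=\nu)$ with finite mean $\lambda$ and $P(N\ge2)>0$. Players know the ensemble but not $N$, and they bid independently according to $\mathbf p=(p_1,p_2,\dots)$. Let $W$ be the winning number, with $W=\infty$ if nobody wins. We set
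$$w_k=P(W=k),\qquad q=P(W=\infty),\qquad p_\infty=0 .$$
Let $c_k^{(\nu)}$ be the probability that a bid on $k$ wins against $\nu$ opponents. A participant faces $\nu-1$ opponents with the size-biased probability $\nu\pi_\nu/\lambda$ [1,7]. Her winning chance $c_k$ therefore satisfies
$$\lambda c_k=\sum_\nu \nu\pi_\nu\,c_k^{(\nu-1)},\qquad w_k=\lambda p_kc_k. \tag{1}$$

The strategy $\mathbf p$ is a symmetric Nash equilibrium, or *equilibrium* for short, if there is a $c$ with $c_k\le c$ for all $k$ and $c_k=c$ whenever $p_k>0$. Summing (1) then gives
$$\lambda c=1-q,\qquad w_k=(1-q)p_k. \tag{2}$$
Thus winning numbers are distributed like bids, as was noted for the Poisson game in [2,3].

Our starting point is that the winning number carries about $\ln N$ expected bids, whatever the ensemble. Put $M_\nu=\nu/\ln\nu$ for $\nu\ge3$, $M_\nu=1$ for $\nu\le2$, and $M=M_N$.

**Proposition.** *Every ensemble has an equilibrium, and every equilibrium is nonincreasing in $k$. There are absolute constants $C_0,m_0$ such that, for every ensemble, every equilibrium and every $m\ge m_0$,*
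$$P\big(|Mp_W-1|>2\epsilon\big)\le C_0\,[P(N<m)+\epsilon],\qquad \epsilon=\frac{6\ln\ln m}{\ln m}. \tag{3}$$

Equations (2) and (3) say that the height $p_k$ of the histogram, read at a randomly drawn bid, is distributed approximately as $1/M$. This information determines a nonincreasing histogram, as we now show.

For a random variable $X$ in $(0,\infty)$, let $Q$ be its right-continuous quantile function. Its unnormalized Lorenz curve [8] is
$$L(u)=\int_0^uQ(v)\,dv,\qquad 0\le u\le1 .$$
Let $F_X$ be the inverse of $L$, extended by $1$ beyond $L(1)=EX\le\infty$. This is a concave distribution function. Its right derivative $\rho_X$ is the nonincreasing probability density given by
$$\rho_X(L(u))=1/Q(u),\qquad 0<u<1. \tag{4}$$

For $b>0$, the set $\{\rho_X>b\}$ is an interval starting at zero, of length $E[X;\,bX<1]$. This has two consequences. First, if $\xi$ has a nonincreasing density $f$ and $Y=1/f(\xi)$, then $E[Y;\,bY<1]$ is the length of $\{f>b\}$. Hence $f=\rho_Y$ almost everywhere. Second, for any coupling of $X$ and $Y$,
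$$\int_0^\infty|\rho_X-\rho_Y|\,dx\le E\int_0^\infty\big|X\mathbf 1_{bX<1}-Y\mathbf 1_{bY<1}\big|\,db=2E\Big[1-\min\Big(\frac XY,\frac YX\Big)\Big]. \tag{5}$$

Now take an equilibrium. Let $K=W$ if there is a winner, and otherwise draw $K$ afresh from $\mathbf p$. By (2), $K$ has law $\mathbf p$, so the histogram $x\mapsto p_{\lceil x\rceil}$ equals $\rho_Y$ with $Y=1/p_K$. Applying (5) with $X=M$, and then (3), proves our main result. The values $m<m_0$ are covered by enlarging the constant.

**Theorem 1.** *There is an absolute constant $C$ such that, for every ensemble, every equilibrium and every $m\ge3$,*
$$\int_0^\infty\big|p_{\lceil x\rceil}-\rho_M(x)\big|\,dx\le C\Big[P(N<m)+\frac{\ln\ln m}{\ln m}\Big]. \tag{6}$$

The $u$-quantile of the bids is therefore approximated by the Lorenz curve of $N/\ln N$ at $u$, in the sense of (6). No regularity is required of the ensemble, which may have atoms, heavy tails or many separate scales.

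The result is simplest when there is a single scale. Suppose that $N/n$ converges in law to $\Theta\in(0,\infty)$ as a parameter $n\to\infty$, and put $h=n/\ln n$. Then $M/h$ also converges in law to $\Theta$. Using an almost surely convergent coupling in (5), we obtain
$$h\,p_{\lceil hx\rceil}\longrightarrow\rho_\Theta(x)\quad\text{in }L^1(0,\infty). \tag{7}$$
By monotonicity, the convergence also holds at every continuity point $x>0$. Formula (4) gives the following examples.

| Population $\Theta$ | Bid profile $\rho_\Theta(x)$ |
|---|---|
| $\Theta=1$ (fixed or Poisson $N$) | $1$ on $(0,1)$ |
| Uniform on $[1-\sigma,1+\sigma]$, $0<\sigma\le1$ | $[(1-\sigma)^2+4\sigma x]^{-1/2}$ on $(0,1)$ |
| Zipf law, $P(\Theta>\theta)=1/\theta$ for $\theta\ge1$ | $e^{-x}$ on $(0,\infty)$ |

The cutoff of the limiting profile is $E\Theta$, so it depends only on the mean. Since $L(u)=\sup_b[ub-E(b-\Theta)_+]$, a mean-preserving spread of $\Theta$ weakly lowers every bid quantile.

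Moreover, $\Theta\mapsto\rho_\Theta$ is a bijection between laws on $(0,\infty)$ and nonincreasing densities. Every such law is a limit of ensembles, for example $N=\lceil n\min(\Theta,n)\rceil$. Hence every nonincreasing histogram is a limit of equilibria, and it determines the limiting population law.

We next ask when the Poisson solution is valid. Its logarithmic decay [3] is a correction of relative order $1/\ln n$ to the flat profile. The next theorem resolves this order.

**Theorem 2.** *Suppose that $(N/n-1)\ln n$ converges in law to a real random variable $Z$. Define $H$ on $(0,1)$ by*
$$E\exp\big(-e^{-Z}H(x)\big)=1-x .$$
*Then, for any choice of equilibria and each $0<x<1$,*
$$n\,p_{\lceil hx\rceil}-\ln n\longrightarrow-\ln H'(x). \tag{8}$$

For $Z=0$ the limit is $\ln(1-x)$. All ensembles with fluctuations $o(n/\ln n)$, including fixed $N$, therefore agree with the Poisson solution in the bulk to within $o(1)$ bids per number. This threshold is sharp. By uniqueness of Laplace transforms, the limit has the form $\ln(1-x)+\text{const}$ only if $Z$ is constant.

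For fixed $N=n$, Eq. (8) and Fatou's lemma show that the left side of (6) is at least $(1-o(1))/\ln n$. The rate in Theorem 1 is thus optimal up to the factor $\ln\ln m$.

We now turn to the large auctions of [3]. They display three features: an exponential histogram, narrowly distributed winning numbers, and a few bids with winning chances far above $1/N$. All three occur at equilibrium in the Zipf limit.

The histogram is exponential by (7), and among the limits (7) only rescaled Zipf laws give an exponential. Next, $Mp_W\to1$ in probability by (3), while $hp_{\lceil hx\rceil}\to e^{-x}$ locally uniformly on $(0,\infty)$. By (2), $W/h$ is tight in $(0,\infty)$, so
$$W/h-\ln(N/n)\longrightarrow0\quad\text{in probability}.$$
Given $N$, the winner thus lies with high probability in a window $J$ of total bid probability $o(1)$. Since
$$P(W\in J\mid N)=\sum_{k\in J}p_k\,Nc_k^{(N-1)},$$
it follows that $\max_kNc_k^{(N-1)}\to\infty$ in probability.

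The exponential histogram is also an exact solution at finite size.

**Theorem 3.** *Let $0<r<1$, and put $\psi(y)=1-ye^{-y}$ and $R(y)=\prod_{i\ge1}\psi(yr^{-i})$. There is an $\alpha=\alpha(r)\in(0,1)$ such that $p_k=(1-r)r^{k-1}$ is an exact equilibrium of the ensemble*
$$\pi_0=\pi_1=0,\qquad \pi_\nu=A\int_0^\infty\frac{e^{-\theta}\theta^\nu}{\nu!}\,R\big((1-r)\theta\big)\,\frac{d\theta}{\theta^{2+\alpha}}\quad(\nu\ge2), \tag{9}$$
*where $A$ is the normalization constant. This ensemble has finite mean and $\pi_\nu\sim A\nu^{-2-\alpha}$ as $\nu\to\infty$. Moreover, $\alpha(r)\to0$ as $r\to1$.*

In the auctions of [3] the size was announced, so we do not offer (9) as a fit to those data. Theorem 2 shows that replacing a large fixed $N$ by a Poisson variable cannot produce the observed discrepancy. The Zipf example shows that the three features do not by themselves establish a failure to optimize. They also arise among optimizing players who are uncertain about the order of magnitude of $N$.

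Finally, we consider adaptation under the replicator equation
$$\frac{dp_k}{dt}=p_k\Big(c_k-\sum_jp_jc_j\Big). \tag{10}$$

**Theorem 4.** *Consider a sequence of ensembles with $N\to\infty$ in probability. Fix an initial strategy with $p_k(0)\ge\exp(-Bk^\gamma)$ for all $k$, where $B>0$. Assume either that $0<\gamma<1$, or that $\gamma=1$ and $\ln N/\ln n\to1$ in probability for some scale $n\to\infty$. Then, for any choice of equilibria $\mathbf p^*$ and every fixed $\tau\ge0$,*
$$\sup_k\Big|\sum_{j\le k}\big(p_j(\lambda\tau)-p_j^*\big)\Big|\longrightarrow e^{-\tau}. \tag{11}$$

The theorem covers the Poisson ensemble with the initial condition $p_k\propto e^{-k/30}$ simulated in [3]. It proves that the slowdown is linear in the mean population, and that the relaxation curve is the same for all the ensembles covered.

Some condition on the initial tail is necessary. Indeed, $p_k(t)\le e^tp_k(0)$. A Gaussian initial condition therefore remains concentrated on $k=O(\sqrt\lambda)$ at time $\lambda\tau$, and in the Poisson ensemble the distance in (11) then tends to $1$.

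In summary, the equilibrium bid quantiles of a large auction with single bids and negligible bid cost are given by the Lorenz curve of $N/\ln N$. The flat profile and the exponential profile are the cases of a concentrated and a Zipf population. Under the tail condition of Theorem 4, adaptation approaches this solution on the time scale $\langle N\rangle$.

Our results apply to every symmetric equilibrium, but we have not proved uniqueness at finite size. Nor do they describe the limit $t\to\infty$ for a fixed ensemble. Item values comparable to the cutoff, and players with different information about $N$, remain to be studied.

---

# Supplementary material for: A Lorenz-curve law for large lowest unique bid auctions with an uncertain number of players

## I. Occupancy estimates

We write $P_\nu$ for probabilities with exactly $\nu$ bids, and $p(I)=\sum_{k\in I}p_k$. A number is *unique* if it is chosen exactly once.

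**Lemma.** *The following hold for all $\nu$ above an absolute constant, every strategy $\mathbf p$, and $0<\epsilon\le1$.*

*(a) $P_\nu(M_\nu p_W>1+\epsilon)\le2\nu^{-\epsilon}$.*

*(b) Suppose that $p_k\le a<1$ on a set $I$, and let $\mu>0$ be the expected count of unique numbers in $I$. The probability that $I$ contains no unique number is at most $2a+1/\mu$. If $a\le(1-\epsilon)/M_\nu$, then $\mu\ge\nu^\epsilon p(I)/2$.*

*(c) For every $k$, $P_\nu(W>k)\le P_{\nu-1}(W>k)+3/M_\nu$. The same inequality holds for the event $W=\infty$.*

*Proof.* (a) With $a=(1+\epsilon)/M_\nu$, the probability is at most
$$\sum_{k:\,p_k>a}\nu p_k(1-p_k)^{\nu-1}\le\nu e^{-(\nu-1)a}=e^a\nu^{-\epsilon}\le2\nu^{-\epsilon}.$$

(b) Let $S$ count the unique numbers in $I$. Since $1-p_j-p_k\le(1-p_j)(1-p_k)$,
$$E[S(S-1)]=\nu(\nu-1)\sum_{j\ne k\in I}p_jp_k(1-p_j-p_k)^{\nu-2}\le\frac{\mu^2}{(1-a)^2}.$$
The Cauchy–Schwarz inequality gives
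$$P_\nu(S>0)\ge\frac1{\mu^{-1}+(1-a)^{-2}}\ge1-2a-\mu^{-1}.$$
For the last claim, use $\mu\ge\nu p(I)(1-a)^\nu$ and $(1-a)^\nu\ge e^{-\nu a-\nu a^2}\ge\nu^{\epsilon-1}/2$.

(c) If the winner among the first $\nu-1$ bids is at most $k$, then $W\le k$ unless the last bid coincides with that winner. By (a) with $\epsilon=1$, such a coincidence has probability at most $2/M_{\nu-1}+2/(\nu-1)\le3/M_\nu$. Letting $k\to\infty$ gives the second statement. ∎

## II. Equilibria and the load on the winning number

In this section, we prove the Proposition. Let $\hat P$ describe the opponents of a participant. Write $\hat N$ for their number and $n_k$ for the number of their bids on $k$. Let $D_k$ be the event that they leave no unique number below $k$, and let $D_\infty=\bigcap_kD_k$. Then $c_k=\hat P(D_k,\,n_k=0)$.

*Monotonicity.* Suppose that $p_k<p_{k+1}$ at an equilibrium, and condition on $\hat N$ and on the bids below $k$. The event $n_k=0$ is then at least as likely as $n_{k+1}=0$, and strictly more likely if some bid remains. With positive probability $\hat N\ge1$ and all opponents bid at least $k$, in which case $D_k$ holds. Hence
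$$c_k>\hat P(D_k,\,n_{k+1}=0)\ge c_{k+1}=c,$$
a contradiction. The same argument applies when bids are restricted to $\{1,\dots,K\}$.

*Existence.* The restricted game has an equilibrium $\mathbf p^K$ by Kakutani's theorem, and monotonicity gives $p_k^K\le1/k$. Evaluating the payoff at the largest number in its support gives $c\le\hat P(D_\infty)$. For $k\le K$ we also have $c\ge c_k\ge\hat P(D_k)-\hat P(n_k\ge1)$. Therefore
$$\hat P(D_k\setminus D_\infty)\le\hat E\min(1,\hat N/k).$$

Choose $\ell\ge1$ with $\hat P(\hat N=\ell)>0$. The event $D_k\setminus D_\infty$ occurs if there are $\ell$ opponents whose bids are distinct and at least $k$. Thus
$$\Big(\sum_{j\ge k}p_j^K\Big)^{\ell}\le\frac{\ell^2}{k}+\frac{\hat E\min(1,\hat N/k)}{\hat P(\hat N=\ell)}.$$
The right side does not depend on $K$ and vanishes as $k\to\infty$. A subsequence of $\mathbf p^K$ therefore converges in $\ell^1$ to a strategy. Each $c_k$ is continuous in $\ell^1$ by dominated convergence, so the limit is an equilibrium.

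*Absence of a winner.* Fix any equilibrium. Since $c\ge\lim_kc_k=\hat P(D_\infty)$, Eq. (2) gives
$$\sum_\nu\nu\pi_\nu P_{\nu-1}(W=\infty)\le1 .$$
By Lemma (c), for large $m$,
$$q\le P(N<m)+1/m+3/M_m. \tag{12}$$

*Upper bound on the load.* Take $m_0$ large enough that $\epsilon=6\ln\ln m/\ln m\le1/4$. By Lemma (a),
$$P(N\ge m,\ Mp_W>1+\epsilon)\le2m^{-\epsilon}=2(\ln m)^{-6}. \tag{13}$$

*Lower bound on the load.* For $i\ge0$ put
$$m_i=m(1+\epsilon)^i,\qquad a_i=(1-2\epsilon)\frac{\ln m_i}{m_i},\qquad s_i=m_i^{-\epsilon/2}.$$
For large $m_0$ we have $a_i\le s_i$. If $m_i\le\nu<m_{i+1}$, then
$$1-2\epsilon\le M_\nu a_i\le(1+\epsilon)(1-2\epsilon)\le1-\epsilon .$$
The numbers with $p_k\le a_i$ form a half-line. Let $I_i$ be its shortest finite initial segment of mass at least $s_i$, or the whole half-line if there is no such segment. In both cases $p(I_i)\le s_i+a_i\le2s_i$.

Suppose that $m_i\le N<m_{i+1}$, $W<\infty$ and $Mp_W<1-2\epsilon$. Then $W$ lies on this half-line, so one of the following holds.

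- $W\in I_i$. By (2), this has probability at most $2s_i$.
- $I_i$ has mass at least $s_i$ and contains no unique number. By Lemma (b), given any $N$ in this range, this has probability at most $2a_i+2m_i^{-\epsilon}/s_i\le4s_i$.

Summing over $i$,
$$P(N\ge m,\ W<\infty,\ Mp_W<1-2\epsilon)\le\frac{6m^{-\epsilon/2}}{1-(1+\epsilon)^{-\epsilon/2}}\le\frac{24}{\epsilon^2(\ln m)^3}. \tag{14}$$
The last expression is $O(\epsilon)$. Together, (12)–(14) give (3). ∎

## III. Effect of weak fluctuations

Here we prove Theorem 2. Fix $0<x<1$. By (2), (3) and (7) with $\Theta=1$,
$$hp_{\lceil hx\rceil}\to1,\qquad P(W>hx)\to1-x .$$
Put $g_k=np_ke^{-np_k}$ and $H_n(x)=\sum_{k\le hx}g_k$. We first show that $H_n(x)\to H(x)$.

Consider integers $\nu=n(1+z_n/\ln n)$ with $z_n\to z\in\mathbb R$. Let $\eta=(\ln n)^{-1/2}$ and
$$I=\{k\le hx:\ hp_k\le1+\eta\}.$$
The numbers $k\le hx$ outside $I$ contribute at most $n^{-\eta}=o(1)$ to $H_n(x)$. The expected count of unique numbers among them is at most $\nu e^{-(\nu-1)(1+\eta)/h}=O(n^{-\eta})$.

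On $I$, monotonicity gives $hp_k\to1$ uniformly. Hence, uniformly on $I$, we have $g_k\to0$ and $\nu p_k=np_k+z+o(1)$. For fixed $j$, the probability that distinct $k_1,\dots,k_j\in I$ are all unique is
$$\frac{\nu!}{(\nu-j)!}\Big(\prod_ip_{k_i}\Big)\Big(1-\sum_ip_{k_i}\Big)^{\nu-j}=(1+o(1))\prod_ie^{-z}g_{k_i}, \tag{15}$$
uniformly in these numbers.

Pass to a subsequence along which $H_n(x)\to H^*\in[0,\infty]$. If $H^*<\infty$, Eq. (15) shows that the $j$th factorial moment of the count of unique numbers in $I$ tends to $(e^{-z}H^*)^j$. That count is then asymptotically Poisson. If $H^*=\infty$, Lemma (b) shows that $I$ contains a unique number with probability tending to one. In both cases
$$P_\nu(W>hx)\to\exp(-e^{-z}H^*).$$

This holds for every convergent sequence $z_n$. We may therefore average over $N$, using an almost surely convergent coupling, to obtain
$$1-x=E\exp(-e^{-Z}H^*).$$
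The function $y\mapsto1-E\exp(-ye^{-Z})$ increases from $0$ to $1$ and is smooth with positive derivative on $(0,\infty)$. Hence $H^*=H(x)$, and $H$ is differentiable with $H'>0$.

For any $x'<1$ and large $n$, we have $np_k\ge1$ on $k\le hx'$, so $g_k$ is nondecreasing there. Thus $hg_{\lceil hx\rceil}$ is asymptotically bounded by the left and right difference quotients of $H$ at $x$, and it converges to $H'(x)$. Since $hg_k=(hp_k)\,ne^{-np_k}$, taking logarithms proves (8). ∎

## IV. An exactly solvable ensemble

Here we prove Theorem 3. The sum $\sum_{i\in\mathbb Z}yr^{-i}e^{-yr^{-i}}$ is continuous and periodic in $\ln y$, hence bounded. Since $1-e^{-1}\le\psi\le1$, it follows that $0<\inf R\le R\le1$. Also $R(y)\to1$ as $y\to\infty$, and $R(ry)=\psi(y)R(y)$.

For $0<\alpha<1$, the integral in (9) is $\Gamma(\nu-1-\alpha)/\nu!$ times the average of $R((1-r)\theta)$ under a gamma law of shape $\nu-1-\alpha$. It is therefore finite for $\nu\ge2$ and asymptotic to $\nu^{-2-\alpha}$. So (9) defines an ensemble with the stated tail.

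Against a Poisson number of opponents with mean $\theta$, a bid on $k$ wins with probability $e^{-\theta p_k}\prod_{j<k}\psi(\theta p_j)$, because the occupation numbers are independent. The missing term $\nu=1$ in (9) does not affect payoff differences, since $c_k^{(0)}=1$ for all $k$. Hence
$$\lambda(c_{k+1}-c_k)=A\int_0^\infty R(\theta p_1)\prod_{j<k}\psi(\theta p_j)\,\big[\psi(\theta p_k)e^{-\theta p_{k+1}}-e^{-\theta p_k}\big]\frac{d\theta}{\theta^{1+\alpha}}.$$
For geometric $\mathbf p$ we have $R(\theta p_1)\prod_{j<k}\psi(\theta p_j)=R(\theta p_k)$. Substituting $y=\theta p_k$ and writing $G(y)=R(y)e^{-y}$ gives
$$\lambda(c_{k+1}-c_k)=Ap_k^\alpha\,\Delta(\alpha),\qquad\Delta(\alpha)=\int_0^\infty\frac{G(ry)-G(y)}{y^{1+\alpha}}\,dy .$$
All the equilibrium conditions thus reduce to the single equation $\Delta(\alpha)=0$.

The numerator is
$$G(ry)-G(y)=R(y)\,e^{-(1+r)y}\,(e^y-y-e^{ry}). \tag{16}$$
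Its last factor is $-ry+O(y^2)$ near zero. Therefore $\Delta$ is continuous on $[0,1)$ and tends to $-\infty$ as $\alpha\to1$. On the other hand,
$$\Delta(0)=\lim_{a\to0}\int_{ra}^aG(y)\frac{dy}y\ge(\inf R)\ln\frac1r>0 .$$
A root $\alpha\in(0,1)$ exists.

It remains to show that any root tends to zero as $\beta=-\ln r\to0$. The last factor in (16) is convex and vanishes at $y=0$. For $r\ge3/5$ it is negative at $y=1$, hence on $(0,1]$. At a root we then have
$$0\le\int_1^\infty\frac{G(ry)-G(y)}{y^{1+\alpha}}\,dy\le(1-r^\alpha)\Big[\frac1\alpha\sup_{[r,1]}G-\int_1^\infty\frac{G(y)}{y^2}\,dy\Big].$$

For $y\in[r,1]$, at least $\lfloor(\ln2)/\beta\rfloor$ of the points $yr^{-i}$ lie in $[1,2]$, where $\psi<3/4$. This bounds the supremum.

For $y\ge1$, comparison with an integral gives
$$R(y)\ge1-\sum_{i\ge1}yr^{-i}e^{-yr^{-i}}\ge1-e^{-y}/\beta .$$
Thus $R\ge1/2$ beyond $\ln(2/\beta)$, and $\int_1^\infty G(y)y^{-2}dy\ge\beta^2$ for small $\beta$. We conclude that
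$$\alpha\le\beta^{-2}(3/4)^{\lfloor(\ln2)/\beta\rfloor}\longrightarrow0 .\qquad∎$$

## V. Replicator dynamics

Here we prove Theorem 4. We combine the standard bound on time-integrated payoffs under replicator dynamics [9] with a maximum principle of the kind used for Hamilton–Jacobi equations [10].

From now on, time is measured by $s=t/\lambda$. By (1), Eq. (10) becomes
$$\dot p_k=w_k-(1-q)p_k. \tag{17}$$
The map $\mathbf p\mapsto\mathbf w+q\mathbf p$ sends strategies to strategies. It is Lipschitz in $\ell^1$, as one sees by coupling the bids one at a time. Picard iteration therefore gives a unique global solution, and $p_k(s)\ge e^{-s}p_k(0)>0$.

Write $U_k=\sum_{j\le k}p_j$. Let $Q,L,F,\rho$ be the functions associated with $X=M$ in (4). For fixed $u>0$ we have $L(u)\ge(u/2)Q(u/2)\to\infty$, so
$$F(K)\to0\quad\text{for every fixed }K. \tag{18}$$

Choose $m\to\infty$ and $m'\le\infty$ with $P(m\le N\le m')\to1$. If $\gamma<1$, take $m'=\infty$. If $\gamma=1$, the hypothesis allows us to choose them with $\ln m'/\ln m\to1$. Fix $0<\delta<1/4$. All $o(1)$ terms below refer to the sequence of ensembles, with $\delta$ and $\tau$ fixed, and are uniform in $k$ and $s\le\tau$.

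**Step 1: the winner rarely lies beyond many underused numbers.** Call $j$ *thin* if $Mp_j\le1-\delta$. Let $\mathcal E$ be the event that at least $\delta^3M$ thin numbers are smaller than $W$. It contains the event $W=\infty$, so $q\le P(\mathcal E)$. We claim that
$$\int_0^\tau P(\mathcal E)\,ds\to0. \tag{19}$$

Condition on $N=\nu\ge m$. Let $J$ consist of the first $\lceil\delta^3M_\nu\rceil$ thin numbers, and let $k=\max J$, so that $\mathcal E=\{W>k\}$. At most $2M_\nu$ numbers are not thin, so $k\le3M_\nu$.

If $p(J)\ge\nu^{-\delta/2}$, Lemma (b) gives $P_\nu(\mathcal E)\le2/M_\nu+2\nu^{-\delta/2}$.

If $p(J)<\nu^{-\delta/2}$, note that a bid on $j\in J$ wins whenever the opponents leave $j$ empty and have no unique number up to $k$. Thus
$$c_j^{(\nu-1)}\ge P_{\nu-1}(W>k)-\nu p_j .$$
We average over $J$, noting that $\nu p(J)/|J|\le\delta^{-3}\nu^{-\delta/2}\ln\nu$, and apply Lemma (c).

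In both cases, uniformly in $\nu\ge m$,
$$P_\nu(\mathcal E)\le\frac1{\delta^3M_\nu}\sum_{j\le3M_\nu}c_j^{(\nu-1)}+o(1). \tag{20}$$

Since $d\ln p_j/ds\ge\lambda c_j-1$ and $p_j\le1$, the condition on the initial strategy gives
$$\int_0^\tau\lambda c_j\,ds\le\tau+Bj^\gamma .$$
Multiply the main term of (20) by $\pi_\nu$ and sum over $2^i\le\nu<2^{i+1}$. By (1), the result is at most
$$\frac1{\delta^32^iM_{2^i}}\sum_{j\le6M_{2^i}}\lambda c_j .$$
Its time integral is at most
$$6\delta^{-3}2^{-i}\big[\tau+B(6M_{2^i})^\gamma\big].$$

We sum this over the blocks that meet $[m,m']$. For $\gamma<1$ the terms decay geometrically, and the sum tends to zero. For $\gamma=1$ they are $O(1/i)$, and the sum is $O\big(\ln(\ln m'/\ln m)+1/\ln m\big)=o(1)$. This proves (19).

**Step 2: upper bound on $U_k$.** By (17), $d(e^sp_j)/ds=e^s(w_j+qp_j)$. For $b>0$, integrate the derivative of $(e^sp_j-e^\tau b)_+$ and sum over $j$. This gives
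$$\sum_j(p_j(\tau)-b)_+\le e^{-\tau}+\int_0^\tau e^{s-\tau}\big[P(p_W>be^{\tau-s})+q\big]\,ds, \tag{21}$$
where the probabilities are evaluated at time $s$.

Let $0<k<L(1)$, and take $b=(1+\delta)\rho(k)$. Lemma (a) gives $P(Mp_W>1+\delta)=o(1)$. Together with (19), this bounds the integral in (21) by
$$\int_0^\infty e^{-v}P\big(M\rho(k)e^v<1\big)\,dv+o(1)=E\big(1-M\rho(k)\big)_++o(1).$$
With $u=F(k)$, Eq. (4) gives
$$E\big(1-M\rho(k)\big)_+=\int_0^u\Big(1-\frac{Q(v)}{Q(u)}\Big)dv=F(k)-k\rho(k).$$
Now use $U_k\le kb+\sum_j(p_j-b)_+$ and $k\rho(k)\le1$. We obtain
$$U_k(\tau)\le F(k)+e^{-\tau}+\delta+o(1). \tag{22}$$
For $k\ge L(1)$ this holds trivially.

**Step 3: lower bound on $U_k$.** Define
$$d(s)=\max_{k\ge0}\big[(1-2\delta)F(k)-U_k(s)\big].$$
Only the finitely many $k\le\lceil EM\rceil$ matter. Hence $d$ is Lipschitz, and for almost every $s$ its derivative is $-\dot U_k$ at a maximizer $k$. We claim that, far enough along the sequence of ensembles, every maximizer satisfies
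$$P(W\le k)\ge F(k)-3\delta-P(\mathcal E). \tag{23}$$

This is trivial if $F(k)\le3\delta$. Otherwise (18) allows us to assume $k\ge1/\delta$. Put $j=\lfloor(1-\delta)k\rfloor$ and $u=F(j)$. Then $\delta k\le k-j\le2\delta k$, and concavity gives $u\ge F(k)-2\delta>\delta$. Maximality and concavity also give
$$0<U_k-U_j\le(1-2\delta)(k-j)\rho(j).$$
In particular $\rho(j)>0$, so $j=L(u)$ and $\rho(j)=1/Q(u)$. By Markov's inequality, at least $\delta(k-j)\ge\delta^2k$ numbers $i\in(j,k]$ satisfy $p_i\le(1-\delta)/Q(u)$.

Consider the event $M\le Q(u-\delta)$, which has probability at least $u-\delta$. On this event those numbers are thin, and
$$k\ge L(u)\ge\delta\,Q(u-\delta)\ge\delta M .$$
There are then at least $\delta^3M$ thin numbers up to $k$, so either $W\le k$ or $\mathcal E$ occurs. This proves (23).

Equation (17) gives $\dot U_k\ge P(W\le k)-U_k$. With (23), we get
$$\dot d\le-d+3\delta+P(\mathcal E)$$
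almost everywhere. Since $d(0)\le1$, integrating and using (19) yields
$$U_k(\tau)\ge F(k)-e^{-\tau}-5\delta-o(1)\qquad\text{for all }k. \tag{24}$$

**Step 4: conclusion.** Since $\delta$ is arbitrary, (22) and (24) give
$$\limsup\ \sup_k|U_k(\tau)-F(k)|\le e^{-\tau}.$$
Conversely, for fixed $K$,
$$U_K(\tau)-F(K)\ge e^{-\tau}U_K(0)-F(K),$$
and the right side tends to $e^{-\tau}U_K(0)$ by (18). Letting $K\to\infty$ gives the matching lower bound. Finally, Theorem 1 shows that $\sup_k|F(k)-\sum_{j\le k}p_j^*|\to0$ for any choice of equilibria. This proves (11). ∎

## References

[1] R. B. Myerson, *Population uncertainty and Poisson games*, Int. J. Game Theory **27**, 375 (1998).

[2] R. Östling, J. T.-Y. Wang, E. Y. Chou and C. F. Camerer, *Testing game theory in the field: Swedish LUPI lottery games*, Am. Econ. J. Microecon. **3**(3), 1 (2011), and its online appendix.

[3] S. Pigolotti, S. Bernhardsson, J. Juul, G. Galster and P. Vivo, *Equilibrium strategy and population-size effects in lowest unique bid auctions*, Phys. Rev. Lett. **108**, 088701 (2012); arXiv:1105.0819.

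[4] J. Juul, A. Kianercy, S. Bernhardsson and S. Pigolotti, *Replicator dynamics with turnover of players*, Phys. Rev. E **88**, 022806 (2013); arXiv:1303.5656.

[5] E. Mohlin, R. Östling and J. T.-Y. Wang, *Learning by similarity-weighted imitation in winner-takes-all games*, Games Econ. Behav. **120**, 225 (2020).

[6] S. K. Baek and S. Bernhardsson, *Equilibrium solution to the lowest unique positive integer game*, arXiv:1001.1065 (2010).

[7] R. P. McAfee and J. McMillan, *Auctions with a stochastic number of bidders*, J. Econ. Theory **43**, 1 (1987).

[8] J. L. Gastwirth, *A general definition of the Lorenz curve*, Econometrica **39**, 1037 (1971).

[9] J. Hofbauer, S. Sorin and Y. Viossat, *Time average replicator and best-reply dynamics*, Math. Oper. Res. **34**, 263 (2009).

[10] M. G. Crandall and P.-L. Lions, *Viscosity solutions of Hamilton–Jacobi equations*, Trans. Amer. Math. Soc. **277**, 1 (1983).
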